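# Second-Order Regret at First-Order Cost with a One-Dimensional Adaptive Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods for online kernel learning (OKL) replace the $\mathcal O(\sqrt T)$ regret of gradient descent by the effective dimension times $\log T$. Embeddings make them cheaper, but they still store a matrix, so each step costs the square of the embedding dimension. We show that the matrix is unnecessary when the inputs are stochastic, even if an oblivious adversary chooses the labels. Our algorithm, PROBE-ONS, freezes its predictor during long epochs and corrects it inside a random embedding of dimension *one*. Whenever the labels make freezing expensive, this single direction earns enough to pay for it. With $D$ features, PROBE-ONS uses $\mathcal O(D)$ time per step and $\mathcal O(D)$ space. Its regret is of the same order as that of the online Newton step, with no assumption on conditioning, and it scales with the effective dimension. If the input distribution changes $K-1$ times, the regret is $\widetilde{\mathcal O}(\min\{KD,\sqrt T\})$. At polynomial horizons, no learner with $D^{2-\kappa}$ bits does better.

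## 1 Introduction

In online learning with curved losses there is a familiar trade-off. With $D$ features, gradient descent (GD) takes $\mathcal O(D)$ time per step and guarantees $\mathcal O(\sqrt T)$ regret. The online Newton step (ONS) [8] guarantees $\mathcal O(D\log T)$ regret, but it maintains a $D\times D$ matrix. With kernels, the effective dimension $d_{\rm eff}$ takes the place of $D$ in the regret [5].

Calandriello, Lazaric and Valko [6] made the kernel version practical. Their PROS-N-KONS runs ONS in an adaptive Nyström embedding and restarts when the embedding changes. Its cost per step is quadratic in the size of the embedding. Their motivating example has trivial inputs and adversarial labels, and one of their main cases of fast rates has inputs drawn from a stationary distribution. This raises a question: do adversarial labels really require a matrix?

**Contributions** We show that they do not.

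1. For inputs with a fixed unknown covariance and adversarial labels, PROBE-ONS has expected regret $\mathcal O((\alpha+d_{\rm eff}(\alpha))\log T)$ on the unit ball, for any $\alpha\ge\log(2DT)$ it is tuned for. It stores a constant number of vectors (Thm. 1).
2. For kernels with known bounded eigenfunctions and polynomial eigenvalue decay, this gives the second-order regret rate with time per step and space nearly *linear* in the effective dimension (Cor. 1).
3. With little memory, regret is governed by the number $K$ of stationary pieces in the *inputs*. We obtain $\widetilde{\mathcal O}(\min\{KD,\sqrt T\})$ without knowing the pieces (Thm. 2), and we show that this dependence on $K$ is right (Thm. 3).

**Related work** PKAWV [11] and NONS-ALD [14] remove the restart penalty of PROS-N-KONS. They handle arbitrary inputs, and remain quadratic in an embedding of size at least $d_{\rm eff}$. Koren [12] asked about the computational price of fast rates. The resulting variants of ONS, such as [25], reduce the cost of projections but keep the matrix. SKETCHED-ONS [16] stores $k$ vectors, and its regret is logarithmic only if the spectrum beyond rank $k$ is negligible.

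Averaged stochastic GD attains fast rates at linear cost [3, 7], provided the labels are also i.i.d. The hybrid model of stochastic inputs and adversarial labels was studied by Lazaric and Munos [13]. We know of no published method for that model with linear cost and logarithmic regret on ill-conditioned, full-rank inputs.

Several of our tools are borrowed. We invert the Hessian by a stochastic recursion [1, 3], sample Gaussians by perturbed regression [20, 15], and restart from averages [9]. We also use a scalar Vovk–Azoury–Warmuth forecaster [24, 2], and treat the noise in the steps as in [18]. The new ingredient is to pay for a frozen predictor with the gain of one random direction. Memory lower bounds for regression and optimization appear in [22, 17, 4]. Our converse is layered like Blanchard's [4], and it reuses randomness in the spirit of Nisan and Zuckerman [19].

## 2 Background

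**Notation** We write $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$, use $\preceq$ for the positive semi-definite order, and set $[T]=\{1,\dots,T\}$.

**Online learning** At round $t\in[T]$ the learner receives $\phi_t\in\mathbb R^D$ with $\|\phi_t\|\le1$, predicts $\widehat y_t$, and observes a loss $\ell_t:\mathbb R\to\mathbb R$. In OKL, $\phi_t$ is an embedding of a point $\mathbf x_t$. The regret is
$$R_T(\mathbf w)=\sum_{t=1}^T\ell_t(\widehat y_t)-\ell_t(\phi_t^\top\mathbf w).$$
The comparator $\mathbf w$ may be any random vector, such as the best one in hindsight. The adversary is *oblivious*: the stream $(\phi_t,\ell_t)_{t\le T}$ is independent of the learner's coins.

**Assumption 1** (Curvature). *Each $\ell_t$ is differentiable with $|\ell_t'(0)|\le1$. For a known $\sigma\in(0,1]$ and all $u,v\in\mathbb R$,*
$$\tfrac\sigma2(u-v)^2\le\ell_t(u)-\ell_t(v)-\ell_t'(v)(u-v)\le\tfrac12(u-v)^2 .$$

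This is stronger than the directional curvature of [6], but it does not make the loss strongly convex in $\mathbf w$. The squared loss $\frac12(u-y_t)^2$ with $|y_t|\le1$ has $\sigma=1$. The logistic and squared hinge losses are covered for $\|\mathbf w\|\le1$, because, up to scaling, each equals such a function on $[-1,1]$ and lies below it elsewhere.

**Assumption 2** (Stationary covariance). *There is a fixed unknown $\boldsymbol\Sigma$ such that $\mathbb E[\phi_t\phi_t^\top\mid(\phi_s,\ell_s)_{s<t}]=\boldsymbol\Sigma$ for all $t$.*

For example, the inputs may be i.i.d. from any distribution, with $\ell_t$ an arbitrary function of $\phi_1,\dots,\phi_t$.

**Effective dimension** We use the population version of the quantity in [6].

**Definition 1.** *For $\alpha>0$, let $d_{\rm eff}(\alpha)=\operatorname{Tr}\big(T\boldsymbol\Sigma(T\boldsymbol\Sigma+\alpha\mathbf I)^{-1}\big)$. A number $m\ge\log(2DT)$ is admissible if $d_{\rm eff}(m)\le m$.*

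For every $\alpha$, the value $m=\alpha+d_{\rm eff}(\alpha)+\log(2DT)$ is admissible. So is $m=D+\log(2DT)$.

**Proposition 1** (Matrix Freedman inequality [23]). *Let $\mathbf Y_t$ be symmetric $D\times D$ martingale differences with $\|\mathbf Y_t\|\le R$ and $\|\sum_t\mathbb E_{t-1}\mathbf Y_t^2\|\le v$ almost surely. Then*
$$\mathbb P\Big(\big\|\textstyle\sum_t\mathbf Y_t\big\|\ge x\Big)\le2D\exp\big(-x^2/(2v+2Rx/3)\big).$$

## 3 The PROBE-ONS algorithm

A Newton step can be computed without a matrix, by running stochastic GD on the upcoming inputs. This takes an epoch of many rounds, during which the predictor stays frozen.

A toy example shows the danger. Let all inputs be equal, and let the labels be $+1$ for one epoch, $-1$ for the next, and so on. Frozen least squares is always late, and its regret grows with the epoch length. However, these labels are very predictable *inside* an epoch. A scalar correction learned within each epoch would gain more than the delay loses.

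The same balance holds in high dimension. Suppose a stage has $J$ epochs, each with regularized Hessian $\boldsymbol\Lambda$, and let $\mathbf G$ be the gradient accumulated during one of them. Freezing costs about $\|\mathbf G\|^2_{\boldsymbol\Lambda^{-1}}/J$. The best correction inside the epoch would gain about $\|\mathbf G\|^2_{\boldsymbol\Lambda^{-1}}$. One random direction with covariance $\boldsymbol\Lambda^{-1}$ captures a $1/d_{\rm eff}$ fraction of that gain, which suffices once $J\gtrsim d_{\rm eff}$. We call this direction the *probe*. It too can be sampled by stochastic GD.

Given $m$ and $\sigma$, set
$$\gamma=\frac\sigma{16},\qquad\nu=\frac{800\,m}\gamma,\qquad\eta=\frac1{1280\,\nu},\qquad J=\lceil3/\eta\rceil .$$

> **Initialize** $\overline{\mathbf w}=\mathbf 0$ and $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$.
>
> **For each stage** $k=0,1,2,\dots$
>
> 1. Set $n=2^k$ and $\mathbf w_1=\mathbf w_2=\overline{\mathbf w}$. Draw $b$ uniformly from $[J]$, and draw $\mathbf u\sim\mathcal N(\mathbf 0,\mathbf I)$.
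> 2. **For each epoch** $j\in[J]$, set $\mathbf G_j=\mathbf v=\mathbf 0$ and $r=V=0$, and repeat for $n$ rounds:
>    - Receive $\phi_t$. Set $a_t=\mathbf z^\top\phi_t$ and $V\leftarrow V+a_t^2$.
>    - Set $\beta_t=-r/(\nu+V)$ if $V\le\nu$, and $\beta_t=0$ otherwise.
>    - Predict $\phi_t^\top\mathbf w_j+\beta_ta_t$, clipped to $[-1/\sigma,1/\sigma]$.
>    - With $\dot g_t=\ell_t'(\phi_t^\top\mathbf w_j)$, update $\mathbf G_j\leftarrow\mathbf G_j+\dot g_t\phi_t$ and $r\leftarrow r+\dot g_ta_t$.
>    - If $j\ge2$, update $\mathbf v\leftarrow\mathbf v-\gamma\phi_t\phi_t^\top\mathbf v+\mathbf g_{j-1}$.
>    - If $j=b$, draw $\epsilon_t\sim\mathcal N(0,1)$ and update $\mathbf u\leftarrow\mathbf u-\gamma\phi_t\phi_t^\top\mathbf u+\sqrt\gamma\,\epsilon_t\phi_t$.
>
>    At the end of the epoch, set $\mathbf g_j=\mathbf G_j+16\mathbf w_j$. If $j\ge2$, let $\mathbf s_{j-1}$ be $\eta/n$ times the mean of the $n$ updated values of $\mathbf v$, and set $\mathbf w_{j+1}=\mathbf w_j-\mathbf s_{j-1}$.
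> 3. Let $\overline{\mathbf w}$ be the mean of $\mathbf w_1,\dots,\mathbf w_J$. Let $\mathbf z$ be the mean of the $n$ updated values of $\mathbf u$.

Figure 1: PROBE-ONS

The predictors $\mathbf w_j$ depend only on the stream. The coins enter only through the embedding $\phi\mapsto\mathbf z^\top\phi$, which changes once per stage.

**Computational complexity** A round consists of a constant number of inner products and vector additions. All means are kept as running sums. Time per step and space are therefore $\mathcal O(D)$ in the worst case. As in [6], we count real numbers and arithmetic operations, and we do not analyze rounding.

## 4 Regret guarantees

**Theorem 1** (proof in App. B). *Under Asm. 1 and 2,* PROBE-ONS *with an admissible $m$ satisfies, for every random comparator $\mathbf w$,*
$$\mathbb E R_T(\mathbf w)\le J\log_2(2T)\big(2+10\,\mathbb E\|\mathbf w\|^2\big)+1=\mathcal O\Big(\frac m\sigma\big(1+\mathbb E\|\mathbf w\|^2\big)\log(2T)\Big).$$

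**Remark (bound)** The bound involves no smallest eigenvalue and no kurtosis. For constant $\sigma$ and $\|\mathbf w\|\le1$, it is within logarithmic factors of the bound $\alpha\|\mathbf w\|^2+d_{\rm eff}(\alpha)\log T$ of exact kernel ONS [5], with the population effective dimension in place of the empirical one. The numerical constants are very large and were not optimized.

**Remark (comparison in the Euclidean case)** For $D\ge\log T$, the regret on the unit ball is $\mathcal O(D\log T)$. This is the regret of ONS at the cost of GD, both up to constants.

We can also remove the need to know $m$, and let the covariance change.

**Theorem 2** (proof in App. C). *Let Asm. 1 hold with constant $\sigma$. Suppose $[T]$ splits into $K$ fixed intervals, and Asm. 2 holds on the $i$-th with its own covariance, for which $m_i$ is admissible. There is an algorithm that knows none of these and uses $\mathcal O(D\log^2(2T))$ time per step and space, such that*
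$$\mathbb E R_T(\mathbf w)=\mathcal O\Big(\big(1+\mathbb E\|\mathbf w\|^2\big)\log^2(2T)\sum_{i=1}^Km_i\Big).$$
*Its expected regret on the unit ball is $\widetilde{\mathcal O}(\min\{KD,\sqrt T\})$.*

For kernels we use explicit features together with random features [21]. Suppose that
$$\mathcal K(\mathbf x,\mathbf x')=\varphi_0(\mathbf x)^\top\varphi_0(\mathbf x')+\zeta\,\mathbb E_\omega[\psi_\omega(\mathbf x)\psi_\omega(\mathbf x')],$$
where $\varphi_0(\mathbf x)\in\mathbb R^{D_0}$, $\|\varphi_0\|^2+\zeta\le1$ and $|\psi_\omega|\le1$. Draw $\omega_1,\dots,\omega_{D_1}$ independently, and embed $\mathbf x$ as $\big(\varphi_0(\mathbf x),(\sqrt{\zeta/D_1}\,\psi_{\omega_l}(\mathbf x))_l\big)$. The dimension is $D=D_0+D_1$.

**Corollary 1** (proof in App. C). *Let Asm. 1 hold with constant $\sigma$, and let each $\mathbf x_t$ be drawn from a fixed distribution, independently of the past. Let $d_{\rm eff}$ be the effective dimension of $\mathcal K$ under that distribution. For every $\alpha>0$, the algorithm of Thm. 2 has expected regret*
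$$\widetilde{\mathcal O}\big(1+\alpha+d_{\rm eff}(\alpha)\big)+\frac{T\zeta}{2D_1}$$
*against the best function in the unit ball of the reproducing kernel Hilbert space.*

**Remark (regret comparison)** Let $\mathcal K(\mathbf x,\mathbf x')=\sum_i\mu_i\psi_i(\mathbf x)\psi_i(\mathbf x')$ with known $|\psi_i|\le1$, $\sum_i\mu_i\le1$ and $\mu_i\le i^{-q}$ for some $q>1$. Periodic Sobolev kernels are examples, after scaling. Keep the first $D_0$ terms explicitly and sample the others in proportion to $\mu_i$. Then $\zeta=\mathcal O(D_0^{1-q})$ and $d_{\rm eff}(\alpha)\le D_0+T\zeta/\alpha$ for every input distribution.

Put $d=\lceil T^{1/(1+q)}\rceil$ and take $\alpha=D_0=D_1=d$. This gives the last row below. Logarithmic factors are omitted, and the other rows are from [11].

| Method | Inputs | Regret | Time per step |
|---|---|---|---|
| Exact second-order | arbitrary | $d$ | $T^2$ |
| PKAWV | arbitrary | $d$ | $d^{4q/(q-1)}$ |
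| PKAWV | known in advance | $d$ | $d^4$ |
| PROBE-ONS | i.i.d., unknown law | $d$ | $d$ |

The first three rows need only kernel evaluations, whereas ours uses features. Running ONS on our features would cost $d^2$ per step.

Finally, the factor $K$ in Thm. 2 cannot be removed. An *$M$-bit learner* retains at most $M$ bits between rounds. It has a clock, free read-only random bits and unlimited computation, and its predictions are unrestricted.

**Theorem 3** (proof in App. D). *For $\kappa\in(0,1)$ and $p>2$ there are $c,C_0>0$ with the following property. Let $D$ be large enough, $C_0D^2\le T\le D^p$ and $K\ge1$. Every $D^{2-\kappa}$-bit learner has expected squared-loss regret at least $c\min\{KD,\sqrt T\}$ on some stream made of at most $K$ i.i.d. pieces. In this stream $y_t=\pm1$ and $\mathbb E[y_t\mid\phi_t]=\phi_t^\top\mathbf w$ throughout, for a single $\mathbf w$ in the unit ball.*

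**Remark (restarts)** ONS has regret $\mathcal O(D\log T)$ on these streams, whose regression function never changes. A learner with little memory pays about $D$ for each change in the inputs, as if it had restarted. By Thm. 1, it pays nothing extra for changes in the labels.

## 5 Conclusions

Adversarial labels alone do not force a learner to keep second-order information. Changing inputs do, and Thms. 2 and 3 quantify by how much. Our upper bounds hold in expectation and rely on the adversary not seeing the probe. We leave open the case of labels that react to the predictions, and the design of a variant with practical constants. We report no experiments.

## A The three recursions

Fix an epoch with inputs $\phi_1,\dots,\phi_n$, and condition on the stream before it. Define
$$\boldsymbol\Lambda=\mathbf I+\gamma n\boldsymbol\Sigma,\qquad\widehat{\boldsymbol\Lambda}=\mathbf I+\gamma\sum_i\phi_i\phi_i^\top,\qquad\mathbf M_i=\mathbf I-\gamma\phi_i\phi_i^\top,$$
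$$\mathbf Q=\mathbf I-\gamma\boldsymbol\Sigma,\qquad\mathbf S_i=\sum_{l=0}^{i-1}\mathbf Q^l,\qquad\mathbf P=\frac\eta{n^2}\sum_{i=1}^n\mathbf S_i .$$
For $x\in(0,1]$, the inequality $(1-x)^i\le1/(1+ix)$ gives $\frac i{1+ix}\le\sum_{l<i}(1-x)^l\le\min\{i,1/x\}$. Hence, for $i\le n$,
$$i\boldsymbol\Lambda^{-1}\preceq\mathbf S_i\preceq2n\boldsymbol\Lambda^{-1},\qquad\tfrac\eta2\boldsymbol\Lambda^{-1}\preceq\mathbf P\preceq2\eta\boldsymbol\Lambda^{-1}.\tag{1}$$
The matrices in (1) commute, since they are functions of $\boldsymbol\Sigma$.

**Lemma 1** (Newton step). *Let $\mathbf v_0=\mathbf 0$, $\mathbf v_i=\mathbf M_i\mathbf v_{i-1}+\mathbf g$ and $\mathbf s=\frac\eta{n^2}\sum_{i=1}^n\mathbf v_i$. Then $\mathbb E\mathbf s=\mathbf P\mathbf g$ and $\mathbb E\|\mathbf s-\mathbf P\mathbf g\|^2_{\mathbf P^{-1}}\le\|\mathbf g\|^2_{\mathbf P}$.*

*Proof.* We have $\mathbf v_i=\mathbf Q\mathbf v_{i-1}+\mathbf g+\gamma\mathbf e_i$. Here $\mathbf e_i=(\boldsymbol\Sigma-\phi_i\phi_i^\top)\mathbf v_{i-1}$ is a martingale difference with $\mathbb E\|\mathbf e_i\|^2\le\mathbb E\|\mathbf v_{i-1}\|^2_{\boldsymbol\Sigma}$. Thus $\mathbb E\mathbf v_i=\mathbf S_i\mathbf g$ and
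$$\mathbf s-\mathbf P\mathbf g=\frac{\eta\gamma}{n^2}\sum_i\mathbf S_{n-i+1}\mathbf e_i .$$
Next,
$$\|\mathbf v_i\|^2=\|\mathbf M_i\mathbf v_{i-1}\|^2+2\mathbf g^\top\mathbf v_i-\|\mathbf g\|^2\le\|\mathbf v_{i-1}\|^2-\gamma(\phi_i^\top\mathbf v_{i-1})^2+2\mathbf g^\top\mathbf v_i .$$
Summing and taking expectations gives $\gamma\sum_i\mathbb E\|\mathbf v_{i-1}\|_{\boldsymbol\Sigma}^2\le\frac{2n^2}\eta\|\mathbf g\|^2_{\mathbf P}$. By (1), $\mathbf S_i\mathbf P^{-1}\mathbf S_i\preceq\frac{8n^2}\eta\mathbf I$. The variance is therefore at most $16\gamma\|\mathbf g\|_{\mathbf P}^2$, and $16\gamma\le1$. ∎

**Lemma 2** (Probe). *Let $\mathbf u_0\sim\mathcal N(\mathbf 0,\mathbf I)$, $\mathbf u_i=\mathbf M_i\mathbf u_{i-1}+\sqrt\gamma\epsilon_i\phi_i$ and $\mathbf z=\frac1n\sum_{i=1}^n\mathbf u_i$. Given the inputs, $\mathbf z$ is a centered Gaussian. Its covariance $\boldsymbol\Gamma$ satisfies $\widehat{\boldsymbol\Lambda}^{-1}\preceq\boldsymbol\Gamma\preceq\mathbf I$ surely, and $\mathbb E\boldsymbol\Gamma\preceq8\boldsymbol\Lambda^{-1}$.*

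*Proof.* Write $\mathbf z=\mathbf W\boldsymbol\omega$ with $\boldsymbol\omega=(\mathbf u_0,\epsilon_1,\dots,\epsilon_n)$, so that $\boldsymbol\Gamma=\mathbf W\mathbf W^\top$. For any $\mathbf h$, substituting $\mathbf u_0=\mathbf h$ and $\epsilon_i=\sqrt\gamma\phi_i^\top\mathbf h$ makes every $\mathbf u_i$ equal to $\mathbf h$. So $\mathbf h=\mathbf W\boldsymbol\omega_{\mathbf h}$ for a vector with $\|\boldsymbol\omega_{\mathbf h}\|^2=\|\mathbf h\|^2_{\widehat{\boldsymbol\Lambda}}$. Cauchy–Schwarz gives
$$(\mathbf x^\top\mathbf h)^2\le\|\mathbf x\|_{\boldsymbol\Gamma}^2\,\|\mathbf h\|^2_{\widehat{\boldsymbol\Lambda}}\quad\text{for all }\mathbf x.$$
Taking $\mathbf h=\widehat{\boldsymbol\Lambda}^{-1}\mathbf x$ proves the lower bound.

Since $\mathbf M_i^2+\gamma\phi_i\phi_i^\top\preceq\mathbf I$, induction shows that every $\mathbf u_i$ has covariance at most $\mathbf I$ given the inputs. The same then holds for their mean.

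Finally, write $\mathbf u_i=\mathbf Q\mathbf u_{i-1}+\mathbf e_i$ with $\mathbf e_i=\gamma(\boldsymbol\Sigma-\phi_i\phi_i^\top)\mathbf u_{i-1}+\sqrt\gamma\epsilon_i\phi_i$. These are martingale differences. The bound on the covariance of $\mathbf u_{i-1}$ gives $\mathbb E\mathbf e_i\mathbf e_i^\top\preceq(\gamma^2+\gamma)\boldsymbol\Sigma$. From $n\mathbf z=\mathbf Q\mathbf S_n\mathbf u_0+\sum_i\mathbf S_{n-i+1}\mathbf e_i$ and (1),
$$\mathbb E\boldsymbol\Gamma\preceq4\boldsymbol\Lambda^{-2}(\mathbf I+2\gamma n\boldsymbol\Sigma)\preceq8\boldsymbol\Lambda^{-1}.\qquad∎$$

**Lemma 3** (Scalar forecaster). *In every epoch $j$, with $V=\sum_ta_t^2$,*
$$\sum_t\Big(\dot g_t\beta_ta_t+\tfrac12\beta_t^2a_t^2\Big)\le\tfrac12\max_t\dot g_t^2-\frac{(\mathbf z^\top\mathbf G_j)^2}{4\nu}\mathbb 1\{V\le\nu\}.$$

*Proof.* Let $r_t$ and $V_t$ be the running sums after round $t$, and let $U_t=\nu+V_t$. While $V_t\le\nu$ we have $\beta_t=-r_{t-1}/U_t$, so
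$$\frac{r_t^2}{U_t}-\frac{r_{t-1}^2}{U_{t-1}}=-2\dot g_t\beta_ta_t+\frac{\dot g_t^2a_t^2}{U_t}-\beta_t^2a_t^2\frac{U_t}{U_{t-1}}\le-2\dot g_t\beta_ta_t-\beta_t^2a_t^2+\frac{\dot g_t^2a_t^2}\nu .$$
Sum over these rounds. Later rounds have $\beta_t=0$ and contribute nothing. If $V\le\nu$, the final values are $r=\mathbf z^\top\mathbf G_j$ and $U\le2\nu$. ∎

## B Proof of Theorem 1: Regret analysis

We may assume $\mathbb E\|\mathbf w\|^2<\infty$. In stage $k$, write $\boldsymbol\Lambda_k=\mathbf I+\gamma2^k\boldsymbol\Sigma$. We drop the index $k$ when the stage is fixed. Epoch $j$ has its own matrix $\widehat{\boldsymbol\Lambda}_j$, and $\boldsymbol\Gamma_j$ is the covariance the probe would have if it were trained there. Note that $\boldsymbol\Lambda_k\preceq\boldsymbol\Lambda_{k+1}\preceq2\boldsymbol\Lambda_k$.

A stage $k\ge1$ is reached only if $2^k\le2T/J$, and then $\gamma2^k\le T/m$. Admissibility therefore gives
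$$\gamma2^k\operatorname{Tr}(\boldsymbol\Sigma\boldsymbol\Lambda_k^{-1})\le m.\tag{2}$$
For $k=0$, (2) holds because $\operatorname{Tr}\boldsymbol\Sigma\le1$.

**Definition of the good stages** Call epoch $b$ *usable* if $\gamma n\operatorname{Tr}(\boldsymbol\Gamma_b\boldsymbol\Sigma)\le32m$. Call a completed stage *good* if at least $J/2$ of its epochs are usable and
$$\tfrac34J\boldsymbol\Lambda\preceq\sum_j\widehat{\boldsymbol\Lambda}_j\preceq\tfrac54J\boldsymbol\Lambda .\tag{3}$$

By Lemma 2, (2) and Markov's inequality, each epoch is usable with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, the first condition fails with probability at most $e^{-J/8}$.

For (3), apply Prop. 1 to $\mathbf Y_t=\gamma\boldsymbol\Lambda^{-1/2}(\phi_t\phi_t^\top-\boldsymbol\Sigma)\boldsymbol\Lambda^{-1/2}$ with $R=\gamma$, $v=\gamma J$ and $x=J/4$. The failure probability is at most $2De^{-J/8}$.

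Let $\chi_k$ indicate that all stages before $k$ are good. It is determined by the stream before stage $k$.

The minimizer of each $\ell_t$ lies in $[-1/\sigma,1/\sigma]$. So clipping never increases the loss, and the regret of one round is at most $2/\sigma^2$. The stages with $\chi_k=0$ therefore contribute at most
$$2T\sigma^{-2}\cdot T(2D+1)e^{-J/8}\le1$$
in expectation, because $J\ge10^7\log(2DT)/\sigma$.

**Regret decomposition** Let $L_j(\mathbf w)$ be the sum of $\ell_t(\phi_t^\top\mathbf w)$ over epoch $j$. The function $L_j+8\|\cdot\|^2$ has gradient $\mathbf g_j$ at $\mathbf w_j$. Since $\sigma/2=8\gamma$, Asm. 1 gives
$$L_j(\mathbf w_j)-L_j(\mathbf w)\le\mathbf g_j^\top(\mathbf w_j-\mathbf w)-8\|\mathbf w-\mathbf w_j\|^2_{\widehat{\boldsymbol\Lambda}_j}+8\|\mathbf w\|^2-8\|\mathbf w_j\|^2 .$$
The regret of stage $k$ is thus at most
$$A_k+B_k-8C_k+8\sum_j\big(\|\mathbf w\|^2-\|\mathbf w_j\|^2\big),\tag{4}$$
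where
$$A_k=\sum_t\ell_t(\widehat y_t)-\sum_jL_j(\mathbf w_j),\qquad B_k=\sum_j\mathbf g_j^\top(\mathbf w_j-\mathbf w),\qquad C_k=\sum_j\|\mathbf w-\mathbf w_j\|^2_{\widehat{\boldsymbol\Lambda}_j}.$$
All sums cover only the rounds and epochs that are actually played.

**Bounding $A_k$** Suppose $k\ge1$ and $\chi_k=1$. Let $\mathcal U$ be the set of usable epochs of stage $k-1$. Lemma 2, operator convexity of the inverse, and (3) give
$$\frac1J\sum_{b\in\mathcal U}\boldsymbol\Gamma_b\succeq\frac{|\mathcal U|^2}J\Big(\sum_{b\in\mathcal U}\widehat{\boldsymbol\Lambda}_b\Big)^{-1}\succeq\frac15\boldsymbol\Lambda_k^{-1}.\tag{5}$$
For $k=0$, take $\mathcal U=[J]$ and $\boldsymbol\Gamma_b=\mathbf I$. Then (5) and the argument below still hold.

Fix an epoch $j$ of stage $k$ and $b\in\mathcal U$. The variables $Y_t=\gamma\phi_t^\top\boldsymbol\Gamma_b\phi_t$ of this epoch lie in $[0,\gamma]$, and their conditional means sum to at most $64m$. Since $\mathbb E_{t-1}e^{Y_t/\gamma}\le\exp(2\mathbb E_{t-1}Y_t/\gamma)$, their sum exceeds $129m$ with probability at most $e^{-m/\gamma}$.

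Let $\mathcal T_j$ be the event that this happens for no $b\in\mathcal U$. Given the stream before the epoch, $\mathcal T_j$ fails with probability at most $J(2T)^{-16}$.

Now condition on the whole stream, and suppose $\mathcal T_j$ holds. The adversary is oblivious, so the probe's training epoch $b$ is still uniform, and $\mathbf z\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma_b)$ given $b$. Centered jointly Gaussian variables satisfy $\mathbb EX^2Y^2\le3\,\mathbb EX^2\,\mathbb EY^2$. Hence, for $b\in\mathcal U$,
$$\mathbb E_{\mathbf z}\big[(\mathbf z^\top\mathbf G_j)^2\mathbb 1\{V\le\nu\}\big]\ge\mathbb E_{\mathbf z}\Big[(\mathbf z^\top\mathbf G_j)^2\Big(1-\frac V\nu\Big)\Big]\ge\Big(1-\frac{3\cdot129}{800}\Big)\|\mathbf G_j\|^2_{\boldsymbol\Gamma_b}\ge\tfrac12\|\mathbf G_j\|^2_{\boldsymbol\Gamma_b}.$$

Also $\dot g_t^2\le2(1+\|\mathbf w_j\|^2)$. By smoothness, Lemma 3 and (5), the contribution of epoch $j$ to $A_k$, averaged over the coins, is at most
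$$1+\|\mathbf w_j\|^2-\frac{\mathbb 1_{\mathcal T_j}}{40\nu}\|\mathbf G_j\|^2_{\boldsymbol\Lambda^{-1}} .$$
The vector $\mathbf w_j$ is fixed before the epoch, and $\|\mathbf G_j\|^2\le2T^2(1+\|\mathbf w_j\|^2)$. Since $J\le3841\nu$, removing the indicator costs at most another $1+\|\mathbf w_j\|^2$ in expectation. Using $1/(40\nu)=32\eta$,
$$\mathbb E\chi_kA_k\le\mathbb E\chi_k\sum_j\Big(2+2\|\mathbf w_j\|^2-32\eta\|\mathbf G_j\|^2_{\boldsymbol\Lambda^{-1}}\Big).\tag{6}$$

**Bounding $B_k$** If the stage or the horizon ends before $\mathbf s_j$ is computed, define $\mathbf s_j=\mathbf P\mathbf g_j$. This changes no predictor that is played. With $\mathbf s_0=\mathbf 0$, we then have $\mathbf w_{j+2}=\mathbf w_{j+1}-\mathbf s_j$ for all $j\ge0$.

Let $\boldsymbol\xi_j=\mathbf s_j-\mathbf P\mathbf g_j$. Both $\mathbf g_j$ and $\mathbf w_{j+1}$ are determined by the end of epoch $j$. Conditionally on that past, Lemma 1 gives
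$$\mathbb E\boldsymbol\xi_j=\mathbf 0,\qquad\mathbb E\|\boldsymbol\xi_j\|^2_{\mathbf P^{-1}}\le\|\mathbf g_j\|^2_{\mathbf P},\qquad\mathbb E\|\mathbf s_j\|^2_{\mathbf P^{-1}}\le2\|\mathbf g_j\|^2_{\mathbf P}.\tag{7}$$
Use the identity
$$\mathbf g_j^\top(\mathbf w_j-\mathbf w)=\mathbf g_j^\top\mathbf s_{j-1}+\mathbf s_j^\top\mathbf P^{-1}(\mathbf w_{j+1}-\mathbf w)+\boldsymbol\xi_j^\top\mathbf P^{-1}(\mathbf w_1-\mathbf w_{j+1})+\boldsymbol\xi_j^\top\mathbf P^{-1}(\mathbf w-\mathbf w_1).$$

- The first term is at most $\frac12\|\mathbf g_j\|^2_{\mathbf P}+\frac12\|\mathbf s_{j-1}\|^2_{\mathbf P^{-1}}$.
- The second terms telescope to at most $\frac12\|\mathbf w-\mathbf w_1\|^2_{\mathbf P^{-1}}+\frac12\sum_j\|\mathbf s_j\|^2_{\mathbf P^{-1}}$.
- The third term has conditional mean zero.
- The fourth terms sum to at most $\frac12\|\mathbf w-\mathbf w_1\|^2_{\mathbf P^{-1}}+\frac12\|\sum_j\boldsymbol\xi_j\|^2_{\mathbf P^{-1}}$, however $\mathbf w$ depends on the stream.

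Let $\Delta_k=J\|\mathbf w-\mathbf w_1\|^2_{\boldsymbol\Lambda_k}$, where $\mathbf w_1$ is the first predictor of stage $k$. By (1), (7) and orthogonality of martingale differences,
$$\mathbb E\chi_kB_k\le\frac2{\eta J}\mathbb E\chi_k\Delta_k+3\,\mathbb E\chi_k\sum_j\|\mathbf g_j\|^2_{\mathbf P}.\tag{8}$$

**Bounding $\Delta_k$** For a completed stage, define
$$\mathbf N_k=\sum_j(\widehat{\boldsymbol\Lambda}_j-\boldsymbol\Lambda)(\mathbf w_j-\mathbf w_1),$$
and set $\mathbf N_k=\mathbf 0$ for an incomplete one. The next stage starts at the mean $\overline{\mathbf w}$ of the $\mathbf w_j$, and
$$J\boldsymbol\Lambda(\mathbf w-\overline{\mathbf w})=\sum_j\widehat{\boldsymbol\Lambda}_j(\mathbf w-\mathbf w_j)-\Big(\sum_j\widehat{\boldsymbol\Lambda}_j-J\boldsymbol\Lambda\Big)(\mathbf w-\mathbf w_1)+\mathbf N_k .$$
Suppose the stage is good, and take squared norms with respect to $(J\boldsymbol\Lambda)^{-1}$. By Cauchy–Schwarz and (3), the first term on the right gives at most $\frac54C_k$. By (3), the second gives at most $\frac1{16}\Delta_k$. Since $\boldsymbol\Lambda_{k+1}\preceq2\boldsymbol\Lambda_k$,
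$$\chi_{k+1}\Delta_{k+1}\le6\chi_k\Big(\tfrac54C_k+\tfrac1{16}\Delta_k+\tfrac1J\|\mathbf N_k\|^2\Big).$$
Summing over $k$ and rearranging,
$$\sum_k\chi_k\Delta_k\le2\Delta_0+12\sum_k\chi_kC_k+\frac{10}J\sum_k\chi_k\|\mathbf N_k\|^2 .\tag{9}$$

The vector $\mathbf N_k$ is a sum of martingale differences $\gamma(\phi_t\phi_t^\top-\boldsymbol\Sigma)(\mathbf w_j-\mathbf w_1)$. Conditionally on the stream before the stage, Cauchy–Schwarz, (1) and (7) give
$$\mathbb E\|\mathbf N_k\|^2\le\gamma\sum_j\mathbb E\|\mathbf w_j-\mathbf w_1\|^2_{\boldsymbol\Lambda}\le\gamma J^2\sum_j\mathbb E\|\mathbf s_j\|^2_{\boldsymbol\Lambda}\le4\gamma\eta J^2\sum_j\mathbb E\|\mathbf g_j\|^2_{\mathbf P}.\tag{10}$$

**Bounding the regret** Insert (9) and (10) into (8). Using $\eta J\ge3$, $\gamma\le1/16$ and $\Delta_0\le\frac{17}{16}J\|\mathbf w\|^2$, we get
$$\mathbb E\sum_k\chi_k(B_k-8C_k)\le2J\,\mathbb E\|\mathbf w\|^2+8\,\mathbb E\sum_k\chi_k\sum_j\|\mathbf g_j\|^2_{\mathbf P}.$$
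By (1),
$$8\|\mathbf g_j\|_{\mathbf P}^2\le32\eta\|\mathbf G_j\|^2_{\boldsymbol\Lambda^{-1}}+8192\,\eta\|\mathbf w_j\|^2,$$
and $8192\eta\le1$. The gradient terms cancel against the gain of the probe in (6). The terms $\|\mathbf w_j\|^2$ have total coefficient at most $2+1-8<0$ in (4). What remains is $2+8\|\mathbf w\|^2$ per epoch, and there are at most $J\log_2(2T)$ epochs. Adding $2J\,\mathbb E\|\mathbf w\|^2$ and the contribution of the stages with $\chi_k=0$ proves the theorem. ∎

## C Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2** We create one expert for each pair $(2^i,m)$. Here $2^i\le T$, and $m$ ranges over the values $2^l\log(2DT)$, $l\ge0$, up to the first one that exceeds $\sqrt T$. The expert runs PROBE-ONS with parameter $m$ and restarts every $2^i$ rounds. The largest $m$ is always admissible, because $d_{\rm eff}(m)\le T/m$. One more expert runs projected GD on the unit ball.

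All experts predict in $[-1/\sigma,1/\sigma]$. On this interval $|\ell_t'|\le2/\sigma$, so the losses are $\sigma^3/4$-exp-concave. We aggregate by fixed share [10]. With $N$ experts and $\lambda$-exp-concave losses, its excess loss over any sequence of experts with $S$ segments is $\mathcal O(S\log(2NT)/\lambda)$.

Each stationary piece is a union of at most $2\log_2(2T)$ aligned dyadic intervals. On each interval, follow the expert of that length whose $m$ is the smallest admissible grid value. In piece $i$ this value is at most $2m_i$. Shortening the horizon preserves admissibility, so Thm. 1 applies on the interval. Summing over the intervals gives the first bound.

For the second bound, take $m_i=D+\log(2DT)$, or follow the GD expert throughout. ∎

**Proof of Corollary 1** The best function in hindsight can be written as
$$f=\mathbf w_0^\top\varphi_0+\sqrt\zeta\,\mathbb E_\omega[h(\omega)\psi_\omega],\qquad\|\mathbf w_0\|^2+\mathbb E_\omega h^2\le1 .$$
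It is independent of the sampled features. Let $\mathbf w=(\mathbf w_0,(h(\omega_l)/\sqrt{D_1})_l)$. Over the draw of the features, $\phi_t^\top\mathbf w$ has mean $f(\mathbf x_t)$ and variance at most $\zeta/D_1$. By smoothness, the expected cumulative loss of $\mathbf w$ exceeds that of $f$ by at most $T\zeta/(2D_1)$.

Given the features, apply Thm. 2 with $K=1$ and $m_1=\alpha+\widetilde d+\log(2DT)$, where $\widetilde d$ is the effective dimension of the embedded kernel at $\alpha$. This kernel is unbiased for $\mathcal K$, and the effective dimension is concave in the integral operator. So $\mathbb E\widetilde d\le d_{\rm eff}(\alpha)$.

Deleting feature $l$ lowers $\widetilde d$ by at most one and makes it independent of $\omega_l$. Hence $\mathbb E[\widetilde d\,\|\mathbf w\|^2]\le1+d_{\rm eff}(\alpha)$. Together with $\mathbb E\|\mathbf w\|^2\le1$, this proves the claim. ∎

## D Proof of Theorem 3: The price of changing inputs

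Notation in this appendix is local. We write $I$ for mutual information and $h$ for differential entropy, both in nats. Set
$$M=D^{2-\kappa},\qquad L=\lceil p/\kappa\rceil,\qquad n=\lfloor D/(L+1)\rfloor,\qquad\varepsilon=5^{-L}/100 .$$
Let $F\le D^{\kappa/2}$ be a positive integer, and let $k=\lfloor n/F\rfloor$. For large $D$, we have $k\ge\max\{4,n/(2F)\}$, and there is an even $r\in[\varepsilon k/2,\varepsilon k]$ with $M\le\varepsilon rn$.

**Sources** A *source* consists of a random $\mathbf w\in\mathbb R^d$ with $\mathbb E\|\mathbf w\|^2=d$, and $N$ random blocks $(\mathbf X_b,\mathbf Y_b)$. Here $\mathbf X_b\in\mathbb R^{d\times n}$ and $\mathbf Y_b=\mathbf X_b^\top\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_n)$. A *reader* updates an $M$-bit state $\pi_b$ as a function of $(b,\pi_{b-1},\mathbf X_b,\mathbf Y_b)$.

The source has *parameters* $(N,d,\beta,\delta)$ if its columns and labels satisfy $\mathbb E[\|\mathbf x_{b,i}\|^2\mid\mathbf Y_b]\le\beta^2(1+Y_{b,i}^2)$, and every reader satisfies
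$$\frac1N\sum_bI(\mathbf Y_b;\mathbf X_b,\pi_{b-1})\le\delta n.\tag{11}$$
Suppose the reader also uses randomness independent of the source. By conditioning on it, (11) still holds with that randomness revealed alongside $\pi_{b-1}$.

The single block $\mathbf X_1=\mathbf I_n$ with $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_n)$ has parameters $(1,n,1,0)$.

**Lemma 4.** *From a source with parameters $(N,d,\beta,\delta)$ and $d\le Ln$, one can build a source with parameters $(FN,\,d+n,\,\beta',\,5\delta+4\varepsilon)$, where $\beta'^2\le19LF\beta^2/\varepsilon^2$.*

*Proof.* **Construction.** Draw one matrix $\mathbf A\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,1/d)$ entries, and let $\rho^2=2d\beta^2/(\varepsilon r)$. Cut each old block into $F$ chunks $(\mathbf Z,\mathbf y)$ of $k$ columns, discarding any remainder.

For each chunk, let $\mathbf B=\mathbf Z/\|\mathbf y\|$ and $\mathbf U=\mathbf y/\|\mathbf y\|$. Draw a fresh standard Gaussian $\mathbf H\in\mathbb R^{k\times n}$, and output the block
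$$\mathbf X'=\begin{pmatrix}\rho\mathbf I_n\\\mathbf X\end{pmatrix},\qquad\mathbf X=\rho\mathbf A+\mathbf B\mathbf H,\qquad\mathbf Y=\mathbf H^\top\mathbf U .$$
Then $\mathbf Y$ is standard Gaussian and independent of $(\mathbf B,\mathbf U)$. The vector $\mathbf w'=(-\mathbf A^\top\mathbf w,\mathbf w)$ satisfies $\mathbf X'^\top\mathbf w'=\mathbf Y$ and $\mathbb E\|\mathbf w'\|^2=d+n$.

Since $\mathbb E\|\mathbf y\|^{-2}=1/(k-2)$, we have $\mathbb E\|\mathbf B\|_F^2\le3\beta^2$. Column $i$ of $\mathbf H$ is $Y_i\mathbf U$ plus a Gaussian orthogonal to $\mathbf U$. So we may take $\beta'^2=2\rho^2+3\beta^2$, which meets the stated bound.

**What the reader knows about $\mathbf U$.** Let $\pi$ be the state of a reader of the new source just before this block. Put $W=(\mathbf B,\pi)$ and $\Delta=I(\mathbf U;W,\mathbf A)$. Since $\mathbf U$ is independent of $\|\mathbf y\|$, we have $\Delta\le I(\mathbf y;\mathbf Z,\pi,\mathbf A)$.

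Given $\mathbf A$ and all the matrices $\mathbf H$, this reader is also a reader of the old source. For a chunk of old block $b$, the state $\pi$ is then a function of $\pi_{b-1}$, $\mathbf X_b$ and the labels of the earlier chunks. Those labels are independent of $\mathbf y$. By the chain rule and (11), the average of $\Delta$ over all chunks is at most $\delta n/F\le2\delta k$.

**What the reader knows about $\mathbf Y$.** Draw $\mathbf U_1,\dots,\mathbf U_r$ independently from the law of $\mathbf U$ given $(W,\mathbf A)$, and independently of $\mathbf H$. Let $\mathbf Y_i=\mathbf H^\top\mathbf U_i$, and let $\lambda_i$ be the distance from $\mathbf U_i$ to the span of its predecessors.

Each $(\mathbf Y_i,\mathbf X,W)$ has the law of $(\mathbf Y,\mathbf X,W)$. The Gram determinant of the $\mathbf U_i$ is $\prod_i\lambda_i^2$. Therefore
$$r\,h(\mathbf Y\mid\mathbf X,W)\ge h(\mathbf Y_{1:r}\mid\mathbf X,W,\mathbf U_{1:r})\ge r\,h(\mathbf Y)+n\sum_i\mathbb E\log\lambda_i-I(\mathbf H;\mathbf X,W\mid\mathbf U_{1:r}).\tag{12}$$

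The matrix $\mathbf H$ is independent of $(W,\mathbf A,\mathbf U_{1:r})$, so the last mutual information is at most
$$h(\mathbf X)-h(\rho\mathbf A)+I(\mathbf A;W)+I(\mathbf A;\mathbf U_{1:r}\mid W)\le\frac{3dn\beta^2}{2\rho^2}+M+r\Delta .$$
The three bounds use, in order, the Gaussian maximum-entropy inequality, the independence of $\mathbf A$ and $\mathbf B$, and the conditional independence of the $\mathbf U_i$.

It remains to bound the $\lambda_i$. Let $\lambda$ be the distance from a uniform unit vector of $\mathbb R^k$ to a fixed $r$-dimensional subspace. Then $\lambda^2\sim\mathrm{Beta}(a,r/2)$ with $a=(k-r)/2\ge3k/8$, and
$$\mathbb E\lambda^{-k/2}=\prod_{l=0}^{r/2-1}\frac{a+l}{a-k/4+l}\le3^{r/2}\le e^r .$$
The same bound holds for smaller subspaces. Given $(W,\mathbf A,\mathbf U_{1:i-1})$, the law of $\mathbf U_i$ has expected divergence $\Delta$ from the uniform law. The Donsker–Varadhan inequality gives $\mathbb E[-\log\lambda_i]\le2(\Delta+r)/k$.

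Substituting into (12),
$$\frac1nI(\mathbf Y;\mathbf X,W)\le\frac{2(\Delta+r)}k+\frac{3d\beta^2}{2r\rho^2}+\frac M{rn}+\frac\Delta n .$$
Averaged over the chunks, the right side is at most $5\delta+4\varepsilon$. ∎

**The hard stream** Applying Lemma 4 $L$ times gives a source with $N=F^L$, $d\le D$, $\delta\le0.01$ and $\beta^2\le C_1N$, where $C_1=(19L/\varepsilon^2)^L$. Pad it with zeros to dimension $D$. Choose
$$C_0=2C_1,\qquad N_0=\min\{K,\sqrt{T/C_0}/D\},\qquad F=\lfloor N_0^{1/L}\rfloor .$$
Then $1\le F\le D^{\kappa/2}$ and $2^{-L}N_0\le N\le N_0$. Set
$$\theta^2=\frac{Nn}{100T},\qquad a_w^2=10D,\qquad a_x=\frac1{\theta a_w}.$$
These choices give $a_x^2\ge20\beta^2$. By Markov's inequality, each of the events $\|\mathbf w\|>a_w$ and $\|\mathbf x_{b,i}\|>a_x$ has probability at most $0.1$.

Piece $b\in[N]$ lasts $\lfloor T/N\rfloor$ rounds, and any leftover rounds continue the last piece. Each round draws $i$ uniformly from $[n]$ and presents
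$$\phi_t=\mathbf x_{b,i}/\max\{a_x,\|\mathbf x_{b,i}\|\}.$$
The label is $\pm1$, with mean $\mu_t$ equal to $\phi_t^\top\mathbf w/a_w$ clipped to $[-1,1]$. Note that $\mu_t$ is a function of $(\mathbf x_{b,i},Y_{b,i})$ and that $|\mu_t|\le\theta|Y_{b,i}|$.

**Bounding the regret** Given its own coins and the randomness that generates indices and labels, the learner is a reader. Consider one of the first $\lfloor T/N\rfloor$ rounds $t$ of piece $b$. Let $V_t$ consist of $\mathbf X_b$, $\pi_{b-1}$, the learner's coins, and the earlier indices and labels of the piece. The prediction is a function of $V_t$ and the current index $i$.

A label has divergence at most $\mu_t^2$ from a fair coin, so it adds at most $\theta^2$ to the information about $\mathbf Y_b$. By (11), $I(\mathbf Y_b;V_t)\le0.02\,n$ on average over these rounds. The coordinates of $\mathbf Y_b$ are independent, so $I(Y_{b,i};V_t)\le0.02$ on average over rounds and indices.

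A standard Gaussian gives mass less than $0.4$ to any interval of length one. By Pinsker's inequality, $|\widehat y_t/\theta-Y_{b,i}|>1/2$ with average probability at least $0.5$. Hence, with average probability at least $0.3$, both $\|\mathbf w\|\le a_w$ and $(\widehat y_t-\mu_t)^2\ge\theta^2/4$ hold.

For a realization of the source with $\|\mathbf w\|\le a_w$, the stream has the form stated in the theorem, with regression vector $\mathbf w/a_w$. The expected regret against this vector is $\frac12\sum_t\mathbb E(\widehat y_t-\mu_t)^2$. For some such realization, it is therefore at least
$$\frac12\cdot0.3\cdot\frac{\theta^2}4\cdot\frac T2=\Omega(Nn)\ge c\min\{KD,\sqrt T\}.\qquad∎$$
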